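# Distributed Subspace Descent with Adaptation at Every Round

Claude

*Autonomous unpublished manuscript*

***Abstract*—The subspace descent method of Grishchenko, Iutzeler and Malick saves communications by adapting random projections to the structure of the iterates, but its analysis imposes a wait between adaptations. We determine how long this wait must be. Take a convex composite problem whose smooth part has condition number κ, the stepsize 1/L, and average projections with eigenvalues at least λ. After an adaptation that inflates the metric of the method by a factor a, a wait of order (κ/λ) log(1+(a−1)/κ) preserves the nonadaptive linear rate, up to an absolute constant in the exponent. For small λ, κ ≥ 2 and a ≤ 1/(4λ), this order is necessary for mean-square stability, in the worst case over problems and adaptation rules. The wait is O((a−1)/λ) whatever the conditioning. Hence one can adapt at every round, even for nonseparable regularizers, by including new structure at once and forgetting old structure gradually. Unrestricted adaptations at independent random times are safe at a frequency of order λ, which is also sharp.**

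## I. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x),\qquad f=\frac1M\sum_{i=1}^M f_i, \tag{1}$$

where worker $i$ holds the differentiable function $f_i$ and a master holds the convex regularizer $g$. In the method `DRPSD` of Grishchenko, Iutzeler and Malick [5], workers only send projections onto a random subspace $\mathfrak S$. Its adaptive version `ADRPSD` lets the law of $\mathfrak S$ follow the structure of the iterates, for instance their jumps when $g$ is the total variation (**TV**). The authors report from experiments that, for such nonseparable regularizers, one cannot adapt at every round [5, Sec. III]. We ask: *how often, and by how much, can the law of the subspaces change?*

The method contracts in the metric $\mathsf P^{-1}$, where $\mathsf P=\mathbb E[P_{\mathfrak S}]\succeq\lambda I$ is the average projection. An adaptation may inflate this metric by a factor $a\le 1/\lambda$. The best guarantee we know of [6, Th. 2] (see also [9, Sec. 6.3.2]) waits until linear convergence has repaid this factor, as in the dwell-time theory of switched systems [8]. With stepsize $1/L$ and condition number $\kappa$, this takes about $(\kappa/\lambda)\log a$ rounds. A run to accuracy $\varepsilon$ at the nonadaptive speed then has room for only $O(\log(1/\varepsilon))$ adaptations with $a\geq2$.

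Here we obtain the following thresholds, for stepsize $1/L$ and up to absolute constants. The last column is sharp in the worst case, for small $\lambda$, $\kappa\ge2$ and $a\le1/(4\lambda)$.

| | from [6, Th. 2] | this paper |
|---|---|---|
| wait after an inflation $a$ | $\frac\kappa\lambda\log a$ | $\frac\kappa\lambda\log\left(1+\frac{a-1}{\kappa}\right)\le\frac{a-1}\lambda$ |
| value of $a-1$ allowed at every round | $\lambda/\kappa$ | $\lambda$ |
| frequency of unrestricted adaptations | $\frac{\lambda}{\kappa\log(1/\lambda)}$ | $\lambda$, at random times |

Other approaches restrict the changes more severely or modify the algorithm. Variable-metric Fejér arguments [2] need summable inflations. Error feedback [4] accepts general contractive compressors, but with a stepsize of order $\lambda/L$. For asynchronous coordinate selections, [7] adapts between the outer iterations of a proximal point scheme.

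We keep the algorithm and its stepsize, and use a proximal point only in the proof. This device comes from Davis and Drusvyatskiy [3], and it was used with varying metrics in [1]. Our envelope measures the distance to a *gradient step* from the comparison point. This distance decreases at a speed independent of $\kappa$, and the decrease pays for the changes of metric.

## II. Algorithm

**Algorithm 1** `ADRPSD` [5], [6]

1: [M] Input: $w^0\in\mathbb R^n$
2: **for** $k=0,1,\ldots$ **do**
3: [M] $x^k=\mathbf{prox}_{\gamma g}(w^k)$
4: [M] Choose a law $\pi_k$ on subspaces; set $\mathsf P_k=\mathbb E_{\mathfrak S\sim\pi_k}[P_{\mathfrak S}]$ and $\mathsf Q_k=\mathsf P_k^{-1/2}$
5: [M] Draw $\mathfrak S^k\sim\pi_k$
6: [W$_i$] Send $y_i^k=P_{\mathfrak S^k}\mathsf Q_k\left(x^k-\gamma\nabla f_i(x^k)\right)$ to the master
7: [M] $w^{k+1}=\mathsf Q_k^{-1}\left(\frac1M\sum_i y_i^k+(I-P_{\mathfrak S^k})\mathsf Q_kw^k\right)$
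8: **end for**

The tags [M] and [W$_i$] mark the steps of the master and of the workers, and $P_{\mathfrak S}$ is the orthogonal projection onto $\mathfrak S$. The variable $z^k$ of [5], [6] is $\mathsf Q_kw^{k+1}$. Writing the method in $w$ incorporates the rescaling that [6] performs at each adaptation. Messages are averaged to match (1).

We make the following assumptions throughout.

- The function $f$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, and $g$ is closed, proper and convex. If $\mu=0$, the solution set $X^\star$ is nonempty and bounded.
- The stepsize satisfies $0<\gamma\le2/(\mu+L)$ and $\delta:=1-\gamma L/2>0$.
- The law $\pi_k$ is any measurable function of the past such that $\mathsf P_k\succeq\lambda I$, for a fixed $\lambda>0$.

Let $\mathcal F_k$ be the information available just before $\mathfrak S^k$ is drawn. For $k\geq1$, the *cost* of round $k$ is

$$a_k=\min\{a\ge1:\ \mathsf P_{k-1}\preceq a\,\mathsf P_k\}=\max\{1,\|\mathsf Q_k\mathsf Q_{k-1}^{-1}\|^2\}\le1/\lambda .$$

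We define the waiting time

$$\tau(a)=\frac{26}{\lambda\gamma\mu}\log\Big(1+\frac{(a-1)\gamma\mu}{\delta}\Big)\ \le\ \frac{26(a-1)}{\delta\lambda}, \tag{2}$$

where the right-hand side serves as the definition when $\mu=0$.

**Theorem 1** (Sufficient waiting time)**.** *Suppose that $k'-k\ge\tau(a_k)$ whenever $k<k'$ and $a_k,a_{k'}>1$. If $\mu>0$, then $x^k$ converges almost surely to the minimizer $x^\star$. With $w^\star=x^\star-\gamma\nabla f(x^\star)$,*

$$\mathbb E\|x^k-x^\star\|^2\le\mathbb E\|w^k-w^\star\|^2\le\Big(\frac1{\lambda^2}+\frac1{\gamma\mu}\Big)\Big(1-\frac{\lambda\gamma\mu}{26}\Big)^k\|w^0-w^\star\|^2. \tag{3}$$

*If $\mu=0$, then $\operatorname{dist}(x^k,X^\star)\to0$ almost surely. In particular, no wait is needed if $a_k\le1+\delta\lambda/26$ for all $k$.*

The rate for a fixed law is $1-2\lambda\gamma\mu L/(\mu+L)$ [5, Th. 1], so (3) loses only an absolute constant in the exponent. For $\gamma=1/L$ and $\kappa=L/\mu$, we have $\delta=1/2$ and

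$$\tau(a)\le\frac{52\kappa}{\lambda}\log\Big(1+\frac{a-1}\kappa\Big).$$

An unrestricted change may thus call for a wait of order $\lambda^{-2}$. The wait is shorter if the master does not choose when to adapt. We use a coin, in the manner of loopless variance reduction [10].

**Theorem 2** (Randomly timed adaptation)**.** *Let $\mu>0$. At each round $k\ge1$, toss a coin that is independent of the past and shows heads with probability $p\le\delta^2\lambda/112$. On tails, keep $\pi_k=\pi_{k-1}$. On heads, choose any law with $\mathsf P_k\succeq\lambda I$. Then* (3) *holds and $x^k\to x^\star$ almost surely.*

We prove both theorems after three lemmas. For the rest of this section, we replace $(f,g)$ by $(\gamma f,\gamma g)$ and add a constant, so that $\gamma=1$ and $\min F=0$. Then $\mu\le L\le2-\mu$, which gives

$$\mu\le1,\qquad \delta\ge\mu/2,\qquad L\delta\ge\mu(1-\mu/2)\ge\mu/2. \tag{4}$$

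The gradient step $T(u)=u-\nabla f(u)$ is nonexpansive, and every minimizer satisfies $x^\star=\mathbf{prox}_g(T(x^\star))$. One round with a law of average projection $\mathsf P=\mathsf Q^{-2}$ reads

$$x=\mathbf{prox}_g(w),\qquad r=w-T(x),\qquad w^+=w-\mathsf Q^{-1}P_{\mathfrak S}\mathsf Q\,r. \tag{5}$$

Note that $\|v\|^2\le\|\mathsf Qv\|^2\le\|v\|^2/\lambda$ for all $v$.

Our Lyapunov function is the envelope

$$\Phi_{\mathsf P,t}(w)=\min_u\Big\{F(u)+\frac1{2t}\big\|\mathsf Q\big(w-T(u)\big)\big\|^2\Big\}. \tag{6}$$

The minimum is attained because $F$ is closed with bounded level sets. A change of metric can be absorbed by the parameter $t$:

$$\Phi_{\mathsf P',t'}\le\Phi_{\mathsf P,t}\quad\text{if }\mathsf P\preceq a\mathsf P'\text{ and }t'\ge at. \tag{7}$$

Set $t_*=8/(\delta\lambda)$ and $\beta=\lambda\mu/13$. In the lemmas, we fix $w$, $\mathsf P\succeq\lambda I$, $t\ge t_*$ and any minimizer $u$ in (6). We write

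$$e=w-T(u),\qquad D=\|\mathsf Qe\|^2,\qquad G=\langle r,e\rangle-\tfrac12\|r\|^2,\qquad \vartheta=\frac1t+\beta<1 .$$

The first lemma is the computation of [6, Lem. 2], centered at $T(u)$ instead of the solution.

**Lemma 1** (One round)**.** $\ \mathbb E\|\mathsf Q(w^+-T(u))\|^2=D-2G$.

*Proof.* We have $\mathsf Q(w^+-T(u))=\mathsf Qe-P_{\mathfrak S}\mathsf Qr$. Expand the square and use $P_{\mathfrak S}^2=P_{\mathfrak S}$ and $\mathsf Q\mathsf P\mathsf Q=I$. ∎

**Lemma 2** (Decrease without strong convexity)**.** *We have*

$$2G\ge\vartheta D,\qquad G\ge\tfrac\delta8\|r\|^2,\qquad F(x)-F(u)\le G+\tfrac12\|r\|^2 .$$

*Proof.* Put $d=x-u$ and $q=(\nabla f(x)-\nabla f(u))/L$. Then $e=r+d-Lq$, so

$$G=\langle r,d\rangle-L\langle r,q\rangle+\tfrac12\|r\|^2 .$$

*Step 1: convexity at $x$.* The function $h(y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ is $L$-smooth. It satisfies $h(y)\ge\frac\mu2\|y-x\|^2$ and $\nabla h(u)=-Lq$. Therefore

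$$h(u)\ge h(u+q)+\tfrac L2\|q\|^2\ge\tfrac\mu2\|d-q\|^2+\tfrac L2\|q\|^2 .$$

Since $r-\nabla f(x)=w-x\in\partial g(x)$, we also have $F(u)\ge F(x)-\langle r,d\rangle+h(u)$. Hence

$$G\ge F(x)-F(u)+\tfrac\mu2\|d-q\|^2+\tfrac L2\|q\|^2-L\langle r,q\rangle+\tfrac12\|r\|^2. \tag{8}$$

The third claim follows, because $\frac L2\|q\|^2-L\langle r,q\rangle\ge-\frac L2\|r\|^2\ge-\|r\|^2$.

*Step 2: optimality of $u$.* Let

$$\sigma=\delta/2,\qquad v=(1-\sigma)u+\sigma x,\qquad \nu=\nabla f(v)-(1-\sigma)\nabla f(u)-\sigma\nabla f(x).$$

By [12, Th. 2.1.5], for all $y$,

$$f(y)\ge f(v)+\langle\nabla f(v),y-v\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(v)\|^2 .$$

Average this over $y=u$ and $y=x$ with weights $1-\sigma$ and $\sigma$. Together with the convexity of $g$, this gives

$$F(v)\le(1-\sigma)F(u)+\sigma F(x)-\sigma(1-\sigma)\tfrac L2\|q\|^2-\tfrac1{2L}\|\nu\|^2 .$$

Moreover $w-T(v)=(1-\sigma)e+\sigma(r+\nu/\sigma)$, so convexity of the squared norm yields

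$$\|\mathsf Q(w-T(v))\|^2\le(1-\sigma)D+\frac{2\sigma}\lambda\|r\|^2+\frac2{\sigma\lambda}\|\nu\|^2 .$$

The objective in (6) is at least as large at $v$ as at $u$. When we insert the last two bounds, the coefficient of $\|\nu\|^2$ is $\frac1{\sigma\lambda t}-\frac1{2L}$. It is nonpositive since $\sigma\lambda t\ge4\ge2L$. Dividing by $\sigma$ and using $1/(\lambda t)\le\delta/8$, we get

$$F(x)-F(u)\ge\frac D{2t}+(1-\sigma)\tfrac L2\|q\|^2-\tfrac\delta8\|r\|^2. \tag{9}$$

*Step 3: conclusion.* Since $\sqrt{L/2}=\sqrt{1-\delta}\le1-\delta/2$, Young's inequality gives

$$L\langle r,q\rangle\le\big(1-\tfrac\delta2\big)\big(\tfrac12\|r\|^2+L\|q\|^2\big).$$

Combining this with (8) and (9),

$$2G\ge\frac Dt+\mu\|d-q\|^2+\frac{L\delta}2\|q\|^2+\frac\delta4\|r\|^2 .$$

This proves the second claim. Finally, $e=(d-q)+(1-L)q+r$ with $|1-L|\le1$, so by Cauchy–Schwarz

$$\lambda D\le\|e\|^2\le13\big(\|d-q\|^2+\tfrac14\|q\|^2+\tfrac18\|r\|^2\big).$$

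The first claim now follows from (4). ∎

**Lemma 3** (Error bounds)**.** *For every minimizer $x^\star$ and $w^\star=T(x^\star)$,*

$$F(u)+\frac\mu2\|u-x^\star\|^2\le\frac{\sqrt D\,\|u-x^\star\|}{t\sqrt\lambda},\qquad \|x-x^\star\|\le\|w-w^\star\|\le\sqrt D+\|u-x^\star\|. \tag{10}$$

*If $\mu>0$, then also*

$$\beta\,\Phi_{\mathsf P,t}(w)\le\frac{\vartheta D}{2t},\qquad \|w-w^\star\|^2\le2\Big(t+\frac1\mu\Big)\Phi_{\mathsf P,t}(w). \tag{11}$$

*Proof.* For $s\in(0,1)$, the point $v=u+s(x^\star-u)$ satisfies

$$F(v)\le(1-s)F(u)-\tfrac\mu2s(1-s)\|u-x^\star\|^2,\qquad \|\mathsf Q(w-T(v))\|\le\sqrt D+\frac{s\|u-x^\star\|}{\sqrt\lambda}.$$

Compare $v$ with $u$ in (6), divide by $s$ and let $s\to0$. This gives the first part of (10). The second part holds because $\mathbf{prox}_g$ and $T$ are nonexpansive.

Let $\mu>0$. Maximizing over $\|u-x^\star\|$ in (10) gives $F(u)\le D/(2\lambda\mu t^2)\le D/(2\beta t^2)$, which implies the first part of (11). The second follows from (10), Cauchy–Schwarz, and $2\Phi_{\mathsf P,t}(w)\ge D/t+\mu\|u-x^\star\|^2$. ∎

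*Proof of Theorem 1.* Let $\psi(t)=(1-\beta/2)t-1/2$, so that $\psi(t)=(1-\vartheta/2)t>0$ for $t\geq t_*$. Use $u$ as a comparison point at $w^+$. By Lemmas 1 and 2 and $1-\vartheta\le(1-\vartheta/2)^2$,

$$\mathbb E\,\Phi_{\mathsf P,\psi(t)}(w^+)\le F(u)+\frac{(1-\vartheta)D}{2(1-\vartheta/2)t}\le\Phi_{\mathsf P,t}(w)-\frac{\vartheta D}{4t}. \tag{12}$$

So each round decreases both the envelope and its parameter. Define the $\mathcal F_k$-measurable quantities

$$t_0=t_*,\qquad t_k=\max\{t_*,\,a_k\psi(t_{k-1})\},\qquad V_k=\Phi_{\mathsf P_k,t_k}(w^k).$$

By (7), $V_{k+1}\le\Phi_{\mathsf P_k,\psi(t_k)}(w^{k+1})$ on every trajectory, however $\pi_{k+1}$ is chosen. Let $u_k,D_k,\vartheta_k$ be the objects of the lemmas at round $k$. Then (12) gives

$$V_k-\mathbb E[V_{k+1}\mid\mathcal F_k]\ge\frac{\vartheta_kD_k}{4t_k}. \tag{13}$$

Next we show that $t_k\le t_*/\lambda$. The iterates of $\psi$ satisfy

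$$\psi^j(at_*)\le t_*\quad\text{for all integers } j\ge\tau(a). \tag{14}$$

For $\mu=0$, this holds because $\psi^j(at_*)=at_*-j/2$. For $\mu>0$, it follows from $\psi^j(t)+1/\beta=(1-\beta/2)^j(t+1/\beta)$ and

$$\frac{1+a\beta t_*}{1+\beta t_*}\le1+\frac{(a-1)\mu}\delta=e^{\beta\tau(a)/2}.$$

Call round $k$ *costly* if $a_k>1$. Before the first costly round, $t_k=t_*$. Suppose that $k$ is costly and $\psi(t_{k-1})\le t_*$, as holds for the first one. Until the next costly round $k'$, we have

$$t_j\le\max\{t_*,\psi^{j-k}(a_kt_*)\}\le a_kt_*\le t_*/\lambda .$$

Since $k'-k\ge\tau(a_k)$, (14) gives $\psi(t_{k'-1})\le t_*$. The bound on $t_k$ follows by induction.

If $\mu>0$, then (11) and (13) give $\mathbb EV_k\le(1-\beta/2)^kV_0$. Taking $x^\star$ as a comparison point shows that $V_0\le\frac\delta{16}\|w^0-w^\star\|^2$. The second part of (11) now yields (3). Its right-hand side is summable, so $w^k\to w^\star$ and $x^k\to x^\star$ almost surely.

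If $\mu=0$, then $(V_k)$ is a nonnegative supermartingale. Almost surely, it is bounded and the left-hand sides of (13) are summable. Since $t_k\le t_*/\lambda$, we get $D_k\to0$. Since $F(u_k)\le V_k$, the sequence $(u_k)$ is bounded. The first part of (10) gives $F(u_k)\to0$, hence $\operatorname{dist}(u_k,X^\star)\to0$. The second part gives $\operatorname{dist}(x^k,X^\star)\to0$.

The last assertion follows from (2). ∎

*Proof of Theorem 2.* Fix $t=t_*$ and let $U_k=\Phi_{\mathsf P_{k-1},t}(w^k)$. Set $\mathsf P_{-1}=\mathsf P_0$ and count round $0$ as tails. Condition on the past before the $k$-th toss, and let $u,G$ correspond to $(w^k,\mathsf P_{k-1},t)$.

On tails, Lemma 1 shows that $U_{k+1}$ has expectation at most $U_k-G/t$.

On heads, Lemmas 1 and 2, applied to the new law, bound this expectation by $\Phi_{\mathsf P_k,t}(w^k)$. Take $x^k$ as a comparison point, then apply Lemma 2 to the *old* law:

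$$\Phi_{\mathsf P_k,t}(w^k)\le F(x^k)+\tfrac\delta{16}\|r\|^2\le F(u)+G+\tfrac9{16}\|r\|^2\le U_k+\frac{6G}\delta .$$

Since $p\le\delta/(14t)$, averaging the two cases bounds the expectation of $U_{k+1}$ by

$$U_k-\frac Gt\Big(1-p-\frac{6pt}\delta\Big)\le U_k-\frac G{2t}\le\Big(1-\frac\beta2\Big)U_k .$$

The last step uses Lemma 2 and (11). We conclude as in Theorem 1. ∎

## III. Identification

The cost is one-sided: enlarging the subspaces is free, and only shrinking them is charged. This suggests including new structure immediately and forgetting old structure gradually.

Let $\mathcal M(x)$ be a subspace describing the structure of $x$, depending measurably on $x$. For polyhedral $g$, we take $\mathcal M(x)=(\partial g(x)-\partial g(x))^\perp$. For $\ell_1$, these are the vectors supported in the support of $x$. For **TV**, they are the vectors whose jumps are among those of $x$.

Fix a random exploration subspace $\mathfrak B$ with $\mathbb E[P_{\mathfrak B}]\succeq\lambda I$, and let $\eta=\delta\lambda/27$. At each round, draw independently a copy $\mathfrak B^k$ of $\mathfrak B$ and an integer $N_k\ge0$ with $\mathbb P[N_k\ge j]=(1-\eta)^j$. Select

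$$\mathfrak S^k=\mathfrak B^k+\sum_{j=0}^{\min(N_k,k)}\mathcal M(x^{k-j}). \tag{15}$$

This subspace always contains the structure of the current iterate.

**Theorem 3** (Adaptation at every round)**.** *Run Algorithm 1 with the selection* (15)*.*

*(i) The conclusions of Theorem 1 hold.*

*(ii) Assume also that $\mu>0$, $g$ is polyhedral, and $-\nabla f(x^\star)\in\operatorname{ri}\partial g(x^\star)$. Then, almost surely, for all large $k$,*

$$x^{k+1}=\mathbf{prox}_{\gamma g}\big(x^k-\gamma\nabla f(x^k)\big),\qquad \|x^{k+1}-x^\star\|\le(1-\gamma\mu)\|x^k-x^\star\|,$$

*and $\limsup_k\mathbb E[\dim\mathfrak S^k\mid\mathcal F_k]\le\mathbb E[\dim\mathfrak B]+\dim\mathcal M(x^\star)$.*

*Proof.* (i) Since $\mathfrak S^k\supseteq\mathfrak B^k$, we have $\mathsf P_k\succeq\lambda I$. Given $N_k\ge1$, the variable $N_k-1$ has the same law as $N_{k-1}$. So, given $\mathcal F_k$ and $N_k\ge1$, the subspace $\mathfrak S^k$ contains a subspace of law $\pi_{k-1}$. Thus $\mathsf P_k\succeq(1-\eta)\mathsf P_{k-1}$, and $a_k-1\le\eta/(1-\eta)\le\delta\lambda/26$.

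(ii) We use a standard identification argument (see e.g. [11]). Write $\mathcal M^\star=\mathcal M(x^\star)$. Since $g$ is polyhedral, for all small $h$,

$$g(x^\star+h)=g(x^\star)+\sup_{v\in\partial g(x^\star)}\langle v,h\rangle .$$

Hence $\partial g(x^\star+h)=\partial g(x^\star)$ for small $h\in\mathcal M^\star$. By the relative interior condition, this set contains $-\nabla f(x^\star)+h'/\gamma$ for all small $h'\perp\mathcal M^\star$. Consequently, for $w$ near $w^\star$,

$$\mathbf{prox}_{\gamma g}(w)=x^\star+P_{\mathcal M^\star}(w-w^\star),\qquad \mathcal M(\mathbf{prox}_{\gamma g}(w))=\mathcal M^\star. \tag{16}$$

By (i), both $w^k$ and $x^k-\gamma\nabla f(x^k)$ tend to $w^\star$ almost surely. So $\mathcal M(x^k)=\mathcal M^\star$ from some finite round $K$ on. For $k\ge K$, every subspace that $\pi_k$ can draw contains $\mathcal M^\star$. The symmetric matrices $P_{\mathfrak S^k}$ and $\mathsf Q_k^{\pm1}$ then act as the identity on $\mathcal M^\star$, and line 7 gives

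$$P_{\mathcal M^\star}w^{k+1}=P_{\mathcal M^\star}\big(x^k-\gamma\nabla f(x^k)\big).$$

With (16), this proves the formula for $x^{k+1}$. The rate follows because the gradient step is $(1-\gamma\mu)$-Lipschitz. Finally, $\mathfrak S^k=\mathfrak B^k+\mathcal M^\star$ unless $N_k>k-K$. Along the trajectory, the mean dimension under $\pi_k$ therefore exceeds the stated bound by at most $n(1-\eta)^{k-K+1}$. ∎

For **TV**, one can draw $m$ coordinates uniformly and let $\mathfrak B$ consist of the vectors that jump only just before or just after these coordinates. This subspace contains the $m$ corresponding axes, so $\lambda=m/n$ is admissible, and $\dim\mathfrak B\le2m+1$. Under the assumptions of (ii), the method eventually performs exact proximal gradient steps. Each worker then sends asymptotically at most $|\mathrm{jumps}(x^\star)|+2m+2$ numbers per round on average.

The workers can compute $\mathsf Q_k$ from the iterates they have received, so (15) needs no transmission of matrices. It does require recomputing $\mathsf Q_k$ at each round. When this is too expensive, Theorem 2 allows switching to the law of $\mathfrak B+\mathcal M(x^k)$ on heads only.

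## IV. Divergence examples

We now show that Theorems 1 and 2 are sharp for $\gamma=1/L$. Both examples have $g=0$, so $w^k=x^k$. The obliqueness of the projection $\mathsf Q^{-1}P_{\mathfrak S}\mathsf Q$ is thus enough to cause instability. The adaptation rules below are built to fail; we do not prove that the particular rule tested in [5, Fig. 1] diverges.

**Proposition 1** (Necessary frequency)**.** *Let $f=\frac12\|\cdot\|^2$ on $\mathbb R^2$, $g=0$, $\gamma=1$, $\lambda\le1/4$ and $x^0\neq0$. Allow the law to be chosen at round $0$ and at an arbitrary set of later rounds. Let $A_k$ count these rounds among $0,\dots,k-1$. There is a rule with $\lambda_{\min}(\mathsf P_k)=\lambda$ such that, on every trajectory,*

$$\|x^k\|\ge2^{A_k/2-4\lambda k}\|x^0\|.$$

*In particular, a coin with $p>8\lambda$ in Theorem 2 can lead to almost sure divergence.*

*Proof.* At each allowed round, take orthonormal coordinates in which $x^k$ lies on the first axis. Choose the uniform law on the two lines spanned by $(\epsilon\sqrt\lambda,\sqrt{1-\lambda})$, $\epsilon=\pm1$. Then $\mathsf P=\operatorname{diag}(\lambda,1-\lambda)$, and (5) becomes

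$$x^+=x-(\epsilon x_1+x_2)\,(\epsilon\lambda,\,1-\lambda).$$

This map sends $(1,0)$ to $(1-\lambda)(1,-\epsilon)$. It fixes $(1,-\epsilon)$ and sends $(1,\epsilon)$ to $(1-2\lambda)(1,-\epsilon)$. So each allowed round multiplies the norm by $\sqrt2(1-\lambda)$, and every other round multiplies it by at least $1-2\lambda$. We conclude with $1-2\lambda\ge2^{-4\lambda}$ and the law of large numbers. ∎

A rule that chooses its own adaptation times can do more harm. It can wait for two rare draws in a row and change the metric just after them.

**Theorem 4** (Necessary waiting time)**.** *There are absolute constants $c,\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$, $\kappa\ge2$, $1<a\le1/(4\lambda)$, and let $\tau$ be an integer such that*

$$1\le\tau\le c\,\frac\kappa\lambda\log\Big(1+\frac{a-1}\kappa\Big).$$

*Take $g=0$ and $\gamma=1$. There are a quadratic $f$ on $\mathbb R^4$ with $\kappa^{-1}I\preceq\nabla^2f\preceq I$, a starting point and an adaptation rule such that $\mathsf P_k\succeq\lambda I$, $a_k\le a$, successive changes of law are at least $\tau$ rounds apart, and*

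$$\limsup_k\big(\mathbb E\|x^k-x^\star\|^2\big)^{1/k}>1 .$$

For small $\lambda$, one may take $\tau=1$ and $a=1+2\lambda/c$. The every-round tolerance of Theorem 1 therefore also has the right order.

*Proof.* Set $C=2^{12}$, $\lambda_0=1/(4C)$, $b=\max\{a,C\}$ and $\theta=\max\{1/\kappa,C/b\}$. Then $\theta\le1$, $4b\lambda\le1$, and $\Gamma:=b\theta/1024\ge4$. Let $f(x)=\frac12\langle x,Hx\rangle$ with

$$H=\begin{pmatrix}\theta&0&0&0\\0&3/4&1/4&0\\0&1/4&3/4&0\\0&0&0&\theta\end{pmatrix}.$$

Its eigenvalues are $\theta,\theta,\frac12,1$. We have $x^\star=0$, and $r=Hx$ in (5). Denote the canonical basis by $\mathbf e_1,\dots,\mathbf e_4$.

*Step 1: two laws.* For $\{i,j\}=\{1,4\}$, the law with *source* $i$ and *target* $j$ has three types of draws:

- with probability $2\lambda$, the *tilted* plane $\operatorname{span}(\mathbf e_i+\epsilon\mathbf e_2,\ \mathbf e_3+\epsilon'\mathbf e_j)$, with independent uniform signs $\epsilon,\epsilon'$;
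- with probability $(b-1)\lambda$, the plane $\operatorname{span}(\mathbf e_2,\mathbf e_j)$;
- otherwise, the subspace $\{0\}$.

Its average projection is diagonal, with entries $\lambda$ at $i$ and $3$, and $b\lambda$ at $2$ and $j$. Only tilted draws modify $x_i$, and they act by

$$\begin{aligned}x_i^+&=x_i-\tfrac12\big(r_i+\epsilon r_2/\sqrt b\big),&\quad x_2^+&=x_2-\tfrac12\big(r_2+\epsilon\sqrt b\,r_i\big),\\ x_3^+&=x_3-\tfrac12\big(r_3+\epsilon'r_j/\sqrt b\big),&\quad x_j^+&=x_j-\tfrac12\big(r_j+\epsilon'\sqrt b\,r_3\big).\end{aligned}\tag{17}$$

*Step 2: growth phase.* Run this law from a point $x$. Group the nonzero draws into successive disjoint pairs, and stop at the first pair of two tilted draws. Let $\hat x$ be the final point and $m$ the number of tilted draws in the earlier pairs. Both $m$ and the duration depend only on the types of the draws, so we condition on these types. The signs remain independent and uniform.

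By (17), each tilted draw multiplies the mean of coordinate $i$ by $1-\theta/2$. Let $\epsilon_1$ be the sign $\epsilon$ of the first draw in the last pair, and $\epsilon_2'$ the sign $\epsilon'$ of the second. Using (17) twice, with $r_i=\theta x_i$ and $r_3=(x_2+3x_3)/4$, we find

$$\mathbb E[\epsilon_1\epsilon_2'\,\hat x_j\mid\text{types}]=\frac{b\theta}{16}\Big(1-\frac\theta2\Big)^mx_i .$$

By Jensen's inequality, $\mathbb E[\hat x_j^2\mid\text{types}]\ge(b\theta/16)^2(1-\theta)^mx_i^2$, with the convention $0^0=1$.

A nonzero draw is tilted with probability $\rho=2/(b+1)$. Summing over the number of earlier pairs,

$$\mathbb E(1-\theta)^m=\frac{\rho^2}{1-(1-\rho)^2-2\rho(1-\rho)(1-\theta)}\ge\frac1{1+(b+1)\theta}\ge\frac1{2b\theta}.$$

By monotone convergence, there is an $N$, independent of $x$, such that phases of at most $N$ rounds contribute at least $1/(4b\theta)$ to this expectation. Therefore

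$$\mathbb E\big[\hat x_j^2\,\mathbf 1_{\{\text{duration}\le N\}}\big]\ge\Gamma x_i^2. \tag{18}$$

*Step 3: transition phase.* We now exchange source and target through $J=\lceil\log b/\log a\rceil$ adaptations, keeping each new law for $\tau$ rounds. The $l$-th law has a diagonal average projection with entries $\lambda b^{l/J}$ at $i$ and $\lambda b^{1-l/J}$ at $j$. The two other entries are unchanged.

For $l<J$, we draw each axis with the probability given by its entry, and $\{0\}$ otherwise. This is possible because $4b\lambda\le1$. For $l=J$, we use the law of Step 1 with source $j$. Each adaptation costs $b^{1/J}\le a$.

In every round, $\mathbb E[x^+\mid x]=x-\mathsf PHx$. So the transition multiplies the mean of coordinate $j$ by a deterministic factor whose square is at least

$$\xi=(1-\theta\lambda)^{2\tau}(1-\theta b\lambda)^{2(J-1)\tau}.$$

Since $1-y\ge e^{-2y}$ on $[0,\frac12]$, we have $\log(1/\xi)\le4\theta\lambda\tau\,(1+(J-1)b)$. Note also that $\lambda\tau\le c(a-1)$. There are three cases.

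- If $a\ge C\kappa$, then $J=1$, $\theta=1/\kappa$ and $a/\kappa=1024\Gamma$. Thus $\log(1/\xi)\le4c\log(1+1024\Gamma)\le28c\log\Gamma$.
- If $C\le a<C\kappa$, then $J=1$ and $\theta=C/a$. Thus $\log(1/\xi)\le4cC$.
- If $a<C$, then $b=C$, $\theta=1$ and $J-1\le C\log C/(a-1)$. Thus $\log(1/\xi)\le4c(C+C^2\log C)$.

For a small enough absolute constant $c$, all three cases give $\xi\ge\Gamma^{-1/2}$, and hence $\xi\Gamma\ge2$.

*Step 4: iteration.* Start from $x^0=\mathbf e_1$ with source $1$, and alternate growth and transition phases. A growth phase keeps the last law of the preceding transition, so the rule has all the stated properties.

Apply (18) and Jensen's inequality conditionally at each cycle. Restricted to the event that the first $\ell$ growth phases each last at most $N$ rounds, the squared source coordinate after $\ell$ cycles has expectation at least $2^\ell$. On this event, the cycles end by round $\ell(N+J\tau)$. Hence

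$$\sum_{k\le\ell(N+J\tau)}\mathbb E\|x^k\|^2\ge2^\ell\qquad\text{for all }\ell,$$

which proves the theorem. ∎
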